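\documentclass[11pt, journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\hb}{h_{\mathrm{b}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Matching Upper and Lower Bounds for the Poisson Approximation of the
Entropy of Dependent Bernoulli Sums with a Large Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W$ be a sum of possibly dependent Bernoulli random variables, with mean
$\lambda$ and Chen-Stein coefficients satisfying $b_1+b_2\le\eps\lambda$ and
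$b_3\le\delta\sqrt\lambda$. The first part of this paper gives explicit upper
bounds, free of the number of summands, on the difference between the entropy of
$W$ and that of the Poisson distribution with mean $\lambda$. For a large mean, the
bounds involve one more parameter: an upper bound $r$ on the total mean of the
summands whose neighborhoods of dependence contain any given index. The second part
proves matching lower bounds. If $\lambda$ exceeds an absolute constant,
$\lambda^{-1/20}\le\eps\le\frac14$, $0\le\delta\le\frac14$ and $r\ge1$, then the
largest possible entropy difference equals, up to absolute constant factors,
\[
\eps+\delta\sqrt{\log(1/\delta)}
+\min\Bigl\{\eps,\ \frac{\eps r^2}{\lambda}+\frac{\delta r}{\sqrt\lambda}\Bigr\}\log\lambda .
\]
For $\delta=0$, this is also the order of the largest relative entropy with respect
to the Poisson distribution. In particular, there are locally dependent sums whose
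Chen-Stein bound on the total variation distance tends to zero, while the entropy
difference and the relative entropy tend to infinity.
\end{abstract}

\section{Introduction}

The number of rare and weakly dependent events that occur is approximately Poisson
distributed, and the Chen-Stein method \cite{Chen}, \cite{BHJ} gives explicit
bounds on the error. For a sum $W$ of independent Bernoulli random variables with
parameters $p_i$ and $\E W=\lambda\ge1$, Barbour and Hall \cite{BH} showed that the
total variation distance from $Z\sim\Po(\lambda)$ is of order
$\frac1\lambda\sum_ip_i^2$. For dependent summands, Arratia, Goldstein and Gordon
\cite{AGG} bounded this distance by a quantity $\eta$ that is computed from three
coefficients $b_1,b_2,b_3$. Their bound contains the factors $1/\lambda$ and
$1/\sqrt\lambda$, so it remains useful for a large mean.

Sason \cite[Theorem~5]{Sason12} turned this into an estimate of the entropy of $W$.
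For $n$ summands, his bound on $|H(W)-H(Z)|$ is essentially
$\eta\log n+\hb(\eta)$, where $\hb$ is the binary entropy function. A refinement
that uses the local distance appears in \cite{Sason13}. The continuity bound of
Becker, Datta and Jabbour \cite[Theorem~2]{BDJ} removes $n$: it gives
$\hb(\eta)+\lambda\hb(\eta/\lambda)\approx\eta\log(\lambda/\eta^2)$ for
$\eta\le\frac{\lambda}{1+\lambda}$. For independent summands with
$\sum_ip_i^2\le\lambda/2$, Bobkov, Chistyakov and G\"otze
\cite[Corollary~1.3]{BCG} obtained a bound of order
$\frac{\log(2+\lambda)}{\lambda}\sum_ip_i^2$. One-sided entropy comparisons under
negative dependence are due to Daly \cite{Daly16}, \cite{Daly26}. For the relative
entropy, Kontoyiannis, Harremo\"es and Johnson \cite{KHJ} proved that
\[
D\bigl(P_W\|\Po(\lambda)\bigr)\le\sum_ip_i^2+\sum_iH(X_i)-H(X_1,\dots,X_n)
\]
for arbitrary Bernoulli summands $X_i$. This bound has no factor $1/\lambda$.

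These results do not decide whether a small $\eta$ forces a small entropy error
when $\lambda$ is large. We show that the answer depends on how many neighborhoods
of dependence may share one index. The contributions are as follows:
\begin{itemize}
\item For $\eta\le1$ and $\lambda\ge8\log(15/\eta)$, the entropy error is bounded
with explicit constants, and so is the relative entropy if $b_3=0$
(Theorem~\ref{thm:upper}). The factor $\log\lambda$ multiplies only a new
coefficient $\kappa$, which is negligible unless some indices are heavily shared.
Smaller means are covered by Proposition~\ref{prop:small}.
\item In the parameter range stated in the abstract, the worst-case entropy error
is determined up to absolute constant factors. For $b_3=0$, the same is done for
the relative entropy (Theorem~\ref{thm:order}).
\item Sums with $b_3=0$ are constructed for which $\eta\to0$ and
$H(Z)-H(W)\to\infty$ (Corollary~\ref{cor:diverge}). Hence no function of $\eta$
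alone that stays bounded near zero can bound the entropy error.
\end{itemize}

Section~\ref{sec:upper} contains the upper bounds, and Section~\ref{sec:lower}
contains the lower bounds. Each section reviews the known results that it needs,
states the new ones, and ends with the proofs. All logarithms are natural.

\section{Upper Bounds on the Entropy Error and the Relative Entropy}
\label{sec:upper}

\subsection{Review of Known Results for Section~\ref{sec:upper}}

Let $\{X_\alpha\}_{\alpha\in I}$ be a countable family of Bernoulli random
variables with means $p_\alpha$, let $W\triangleq\sum_\alpha X_\alpha$, and assume
that $\lambda\triangleq\E W\in(0,\infty)$. For each $\alpha$, fix a neighborhood of
dependence $B_\alpha\subseteq I$ that contains $\alpha$. As in \cite{AGG}, let
\[
b_1\triangleq\sum_\alpha\sum_{\beta\in B_\alpha}p_\alpha p_\beta,\qquad
b_2\triangleq\sum_\alpha\sum_{\beta\in B_\alpha\setminus\{\alpha\}}\E[X_\alpha X_\beta],
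\qquad b_3\triangleq\sum_\alpha s_\alpha,
\]
where $s_\alpha\triangleq\E\bigl|\E[X_\alpha-p_\alpha\mid X_\beta,\ \beta\notin B_\alpha]\bigr|$.
The family is called locally dependent if $b_3=0$. In this section, $\eps$ and
$\delta$ are any numbers such that
\begin{equation}
b_1+b_2\le\eps\lambda,\qquad b_3\le\delta\sqrt\lambda, \label{eq:constraints}
\end{equation}
and
\[
\eta\triangleq(1-e^{-\lambda})\,\eps+\min\{\sqrt\lambda,1.4\}\,\delta .
\]
The probability mass functions of $W$ and $Z\sim\Po(\lambda)$ are denoted by $P$
and $\Pi$.

\begin{theorem}[{\cite[Theorem~1]{AGG}}]\label{thm:AGG}
$d_{\mathrm{TV}}(P,\Pi)\triangleq\sum_k\bigl(P(k)-\Pi(k)\bigr)_+\le\eta$.
\end{theorem}

\begin{theorem}[{\cite[Theorem~5]{Sason12}}]\label{thm:Sason}
Let $|I|=n<\infty$, let \eqref{eq:constraints} hold with equalities, and let
$\eta<1$. Then
\[
|H(W)-H(Z)|\le\eta\log\max\Bigl\{n+1,\frac{\eta}{1-\eta}\Bigr\}+\hb(\eta)+\mu,
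\]
where $\mu>0$ is an explicit bound on a tail of the series for $H(Z)$.
\end{theorem}

Write $\Delta f(k)\triangleq f(k+1)-f(k)$ and $\osc f\triangleq\sup f-\inf f$. If
$h:\{0,1,\dots\}\to\mathbb{R}$ has bounded increments, the Stein equation
$\lambda f(k+1)-kf(k)=h(k)-\E h(Z)$ is solved by
\begin{equation}
f_h(k)=\frac1{k\Pi(k)}\sum_{j<k}\Pi(j)\bigl(h(j)-\E h(Z)\bigr),\qquad k\ge1.
\label{eq:stein}
\end{equation}
Let $Y_{k,s}$ be the sum of independent $\mathrm{Bin}(k-1,s)$ and
$\Po(\lambda(1-s))$ random variables. The immigration-death representation of $f_h$
(see \cite{Barbour}, \cite{BX}) states that
\begin{equation}
f_h(k)=-\int_0^1\E\,\Delta h(Y_{k,s})\dd s,\qquad
\Delta f_h(k)=-\int_0^1s\,\E\,\Delta^2h(Y_{k,s})\dd s. \label{eq:semigroup}
\end{equation}

We also use the one-sided Hardy-Littlewood inequality \cite{HL}: the maximal
average over intervals with a given right endpoint is an operator of norm at most
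$\frac{p}{p-1}$ on $L^p(0,\infty)$, $p>1$. For positive weights $Q(k)$ and a
sequence $g\ge0$, it implies that
\begin{equation}
\sum_kQ(k)g^*(k)^p\le4\sum_kQ(k)g(k)^p\quad(p\ge2),\qquad
g^*(w)\triangleq\max_{0\le v\le w}\frac{\sum_{k=v}^wQ(k)g(k)}{\sum_{k=v}^wQ(k)}.
\label{eq:HL}
\end{equation}
Indeed, take the step function with values $g(k)$ on consecutive intervals of
lengths $Q(k)$. Its maximal function is at least $g^*(w)$ on the $w$-th interval.

\subsection{New Upper Bounds}

\begin{definition}
The \emph{load} of an index $\beta$ is
$r_\beta\triangleq\sum_{\alpha:\,\beta\in B_\alpha}p_\alpha$. Let
\[
R\triangleq\frac1\lambda\sum_\beta r_\beta X_\beta,\qquad
\kappa\triangleq\E\bigl(R-\tfrac12\bigr)_+ .
\]
\end{definition}

Note that $r_\beta\le\lambda$ and $\sum_\beta p_\beta r_\beta=b_1$, so
$\kappa\le\E R=b_1/\lambda\le\eps$.

\begin{theorem}\label{thm:upper}
Let $0<\eta\le1$ and $L\triangleq\log(15/\eta)$. If $\lambda\ge8L$, then
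\begin{equation}
|H(W)-H(Z)|\le8\eps+11\,\delta\sqrt L+\kappa\log(14\lambda). \label{eq:main}
\end{equation}
If, in addition, $\delta=0$, then
\begin{equation}
D(P\|\Pi)\le12\eps+\kappa\log(14\lambda). \label{eq:KL}
\end{equation}
\end{theorem}

The coefficient $\kappa$ can be estimated from the loads alone.

\begin{proposition}\label{prop:kappa}
If $\eps\le\frac14$ and all loads are at most $r$, where $r\ge1$, then
\[
\kappa\le\min\Bigl\{\eps,\ \frac{4\eps r^2}{\lambda}+\frac{\delta r}{2\sqrt\lambda}\Bigr\}.
\]
\end{proposition}

For completeness, we record what the same proof gives for the remaining values of
the mean.

\begin{proposition}\label{prop:small}
If $0<\eta\le1$ and $\lambda<8L$, then
\[
|H(W)-H(Z)|\le\frac{\lambda\log\lambda}{\lambda-1}\,\eps
+\eta\Bigl(\tfrac12\log(1+12\lambda)+3.4\Bigr)
+4\delta\sqrt\lambda\,\log\Bigl(1+\sqrt{\tfrac{L}{2\lambda}}\Bigr),
\]
where the first fraction is read as $1$ at $\lambda=1$.
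\end{proposition}

\subsection{Applications of the Upper Bounds}

\begin{example}[small loads]
Let $\delta=0$, $0<\eps\le\frac14$ and $\lambda\ge8L$, and let all loads be at most
$1$. Since $\lambda>21$, Theorem~\ref{thm:upper} and Proposition~\ref{prop:kappa}
give $|H(W)-H(Z)|\le10\eps$ and $D(P\|\Pi)\le14\eps$. For independent summands one
may take $\eps=\frac1\lambda\sum_ip_i^2$. In this range, the first bound removes
the factor $\log(2+\lambda)$ from \cite[Corollary~1.3]{BCG}.
\end{example}

\begin{example}[random orientations of the cube]
Orient the edges of $\{0,1\}^n$ by independent fair coins, and let $W$ count the
vertices of out-degree $k$. With $\lambda=\binom nk$ and $p=2^{-n}\lambda$, the
coefficients in \cite[Example~2]{Sason12} give $\delta=0$ and
$\eps=\bigl(n+1+4k(n-k)/n\bigr)p$. Every load equals $(n+1)p$. The resulting
bounds on $|H(W)-H(Z)|$, in nats and rounded to two digits, are as follows.
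\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}\hline
$n$ & $k$ & Theorem~\ref{thm:Sason} & Theorem~\ref{thm:upper}\\ \hline
30 & 25 & $1.7\cdot10^{-1}$ & $5.1\cdot10^{-2}$\\
50 & 44 & $5.0\cdot10^{-5}$ & $8.1\cdot10^{-6}$\\
100 & 95 & $8.3\cdot10^{-19}$ & $5.7\cdot10^{-20}$\\
100 & 70 & $3.2\cdot10^{-1}$ & $3.4\cdot10^{-2}$\\ \hline
\end{tabular}
\end{center}
\end{example}

\subsection{Proofs of the New Results in Section~\ref{sec:upper}}

We compare $P$ with an envelope $Q$ that is obtained by flattening the tails of
$\Pi$. The Chen-Stein method controls $\E\log Q(W)$, and the maximal inequality
controls the peaks of $P$ above $Q$.

Let $k_0\triangleq\lfloor\lambda\rfloor$ and $\Pi_*\triangleq\Pi(k_0)=\max_k\Pi(k)$.
Adding an independent uniform variable on $[0,1]$ to $Z$ gives a density that is
bounded by $\Pi_*$ and has variance $\lambda+\frac1{12}$. Such a density has
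variance at least $1/(12\Pi_*^2)$, so
\begin{equation}
1/\Pi_*\le\sqrt{1+12\lambda}. \label{eq:mode}
\end{equation}

\subsubsection{The Chen-Stein identity}
Let $V_\alpha\triangleq\sum_{\beta\notin B_\alpha}X_\beta$, so that
$R=\frac1\lambda\sum_\alpha p_\alpha(W-V_\alpha)$. Define
\[
\nu_1(k)\triangleq\frac1\lambda\sum_\alpha p_\alpha\,\pr(V_\alpha<k\le W),\qquad
\nu_2(k)\triangleq\frac1\lambda\sum_\alpha\pr(X_\alpha=1,\ V_\alpha<k<W).
\]
These sequences vanish at $0$, and their sums are $b_1/\lambda$ and $b_2/\lambda$.
Let $f$ be bounded on $\{1,2,\dots\}$. Adding and subtracting $f(V_\alpha+1)$ in
the term of index $\alpha$, as in \cite{AGG}, gives
\begin{equation}
\E[\lambda f(W+1)-Wf(W)]
=\lambda\sum_{k\ge1}\bigl(\nu_1(k)-\nu_2(k)\bigr)\Delta f(k)+\rho(f),
\qquad|\rho(f)|\le\frac{b_3}2\osc f, \label{eq:CS}
\end{equation}
where $\rho(f)\triangleq-\sum_\alpha\E[(X_\alpha-p_\alpha)f(V_\alpha+1)]$. The bound
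on $\rho(f)$ uses that $\rho$ vanishes on constants.

Let $T(j)\triangleq\frac1\lambda\E[(W-\lambda)1_{\{W>j\}}]\ge0$. Up to
normalization, this is the discrete zero-biased distribution of \cite{GX}. Since
$T(j)-T(j-1)=(1-j/\lambda)P(j)$, the sequence $T$ is unimodal with mode $k_0$. The
choice $f(k)=1_{\{k>j\}}$ in \eqref{eq:CS} gives
\begin{equation}
\bigl|P(j)-T(j)-\nu_1(j)+\nu_2(j)\bigr|\le\frac{b_3}{2\lambda},\qquad j\ge0.
\label{eq:PT}
\end{equation}

Next, $\lambda\Delta f_h(k)=h(k)-\E h(Z)+(k-\lambda)f_h(k)$. By \eqref{eq:stein}
and the identity $\E[(Z-\lambda)1_{\{Z\ge k\}}]=k\Pi(k)$, for $k\ge1$,
\begin{equation}
\lambda\Delta f_h(k)=h(k)-\sum_jK(k,j)h(j),\qquad
K(k,j)\triangleq\begin{cases}u_k\Pi(j),&j<k,\\ v_k\Pi(j),&j\ge k,\end{cases}
\label{eq:K}
\end{equation}
where
\[
u_k=1-\frac{(k-\lambda)\pr(Z\ge k)}{k\Pi(k)}=\frac{\E(Z-k)_+}{k\Pi(k)},\qquad
v_k=1+\frac{(k-\lambda)\pr(Z<k)}{k\Pi(k)}=\frac{\E(k-Z)_+}{k\Pi(k)}.
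\]
Each $K(k,\cdot)$ is a probability distribution; this is a form of the sign
pattern of $\Delta f_h$ that was used in \cite{BE}. Moreover, $u_k\le1$ for
$k\ge\lambda$, and $v_k\le1$ for $k\le\lambda$.

\subsubsection{The envelope}
From now on, $0<\eta\le1$. Let $G(j)\triangleq\pr(Z\ge j)$ for $j>k_0$,
$G(j)\triangleq\pr(Z\le j)$ for $j<k_0$, and $G(k_0)\triangleq1$. Define
\[
\widetilde Q(j)\triangleq\Pi(j)\max\{1,\eta/G(j)\},\qquad
Q(j)\triangleq\min\{\widetilde Q(i):\ i\text{ lies between $k_0$ and $j$, inclusive}\}.
\]
By the log-concavity of $\Pi$, the ratio $G/\Pi$ does not increase as one moves
away from $k_0$. In particular, $\Pi\ge\Pi_*G$. It also follows that $Q$ is
unimodal with mode $k_0$, equals $\Pi$ on the interval $\{G\ge\eta\}$, and is
constant on each side of this interval.

\begin{lemma}\label{lem:Q}
The envelope has the following properties:
\begin{enumerate}
\item[(a)] $Q\ge\max\{\Pi,\eta\Pi_*\}$ and $\sum_j\Pi(j)\log\frac{Q(j)}{\Pi(j)}\le2\eta$;
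\item[(b)] $|\Delta(1/Q)|\le1/\eta$;
\item[(c)] $P\le\Bigl(1+\frac{b_2}{\lambda\eta}+\frac{b_3}{\lambda\Pi_*\eta}\Bigr)Q+\nu_1$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) The first claim follows from the unimodality of $\Pi$ and from
$\Pi\ge\Pi_*G$. On each side of $k_0$,
$\sum_j\Pi(j)\log^+(\eta/G(j))\le\int_0^\eta\log(\eta/t)\dd t=\eta$.

(b) Let $j\ne k_0$, let $j'$ be its neighbor in the direction of $k_0$, and put
$\theta=\Pi(j)/\Pi(j')$. Comparison with a geometric series gives
$(1-\theta)G(j)\le\Pi(j)$. If $Q(j)\ne Q(j')$, then
$Q(j)=\widetilde Q(j)\ge\theta\widetilde Q(j')\ge\theta Q(j')$. Hence
\[
0\le\frac1{Q(j)}-\frac1{Q(j')}\le\frac{1-\theta}{\widetilde Q(j)}
\le\frac{(1-\theta)G(j)}{\eta\,\Pi(j)}\le\frac1\eta .
\]

(c) First, $K(k,j)\le\Pi(j)/G(j)$ for all $k\ge1$ and $j\ge0$. For $k\le j$, use
$v_k\le1$ if $j\le k_0$, and $v_k\le1/\pr(Z\ge k)$ otherwise. For $k>j$, use
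$u_k\le1$ if $j\ge k_0$, and $u_k\le1/\pr(Z<k)$ otherwise.

Apply \eqref{eq:CS} to $f(k)=f_{1_{\{j\}}}(k)-\frac1\lambda1_{\{k>j\}}$. The
left-hand side is $T(j)-\Pi(j)$, and $\lambda\Delta f(k)=-K(k,j)\le0$. By
\eqref{eq:stein}, $\lambda f(1)=-\Pi(j)$ and $\lambda f(k)\ge-1$ for $k>j$, so
$\osc f\le1/\lambda$. Therefore
\[
T(j)\le\Pi(j)+\frac{b_2}\lambda\,\frac{\Pi(j)}{G(j)}+\frac{b_3}{2\lambda}
\le\Bigl(1+\frac{b_2}{\lambda\eta}\Bigr)\widetilde Q(j)+\frac{b_3}{2\lambda}.
\]
Since $T$ is unimodal with mode $k_0$, one may replace $\widetilde Q$ by $Q$ here.
The claim follows from \eqref{eq:PT} and $Q\ge\eta\Pi_*$.
\end{IEEEproof}

\subsubsection{Two test functions}
Let $\gamma\triangleq1$ if $\lambda\ge8L$, and
$\gamma\triangleq\frac{\lambda\log\lambda}{\lambda-1}$ otherwise. Let
\[
x\triangleq\sqrt{L/(2\lambda)},\qquad
\Gamma\triangleq\gamma\eps+4\delta\sqrt\lambda\,\log(1+x),\qquad h_0\triangleq-\log Q .
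\]

\begin{lemma}\label{lem:test}
There is a function $h_1\le-\log\Pi$ with $\sum_ke^{-h_1(k)}\le1+\eta$ such that
$|\E h(W)-\E h(Z)|\le\Gamma$ for both $h=h_0$ and $h=h_1$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: a central interval.} Let
$J\triangleq\{k:\Pi(k)\ge\frac\eta2\Pi_*\}=\{j_-,\dots,j_+\}$. This interval
contains $\{G\ge\eta\}$, and $\log(\Pi_*/\Pi)\le L-2$ on it. If $j_+\ge\lambda$,
then
\[
L-2\ge\sum_{i=k_0+1}^{j_+}\log\frac i\lambda\ge\int_\lambda^{j_+}\log\frac t\lambda\dd t
\ge2\bigl(\sqrt{j_+}-\sqrt\lambda\bigr)^2 .
\]
Similarly,
$L-2\ge\sum_{i=j_-+1}^{k_0}\log\frac\lambda i\ge\frac{(\lambda-j_--1)_+^2}{2\lambda}
\ge\frac{(\lambda-j_-)^2}{2\lambda}-1$. Consequently,
\begin{equation}
j_++1\le\lambda(1+x)^2,\qquad j_-\ge\lambda(1-2x). \label{eq:J}
\end{equation}

\emph{Step 2: the function $h_1$.} Let $\bar k$ be the point of $[j_-,j_++1]$ that
is nearest to $k$. Set $h_1(k_0)=-\log\Pi_*$ and
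$h_1(k)-h_1(k-1)=\log(\bar k/\lambda)$ for $k\ge1$. Then $h_1$ is convex and
$h_1\le-\log\Pi$, with equality for $j_--1\le k\le j_++1$.

Put $\theta=\lambda/(j_++1)$ and $d=j_++1-k_0$. We have
$\Pi(k_0+i)\ge\Pi_*\theta^i$ for $1\le i\le d$. Hence $\theta^d<\eta/2$ and
$\pr(Z>k_0)\ge\Pi_*(1-\frac\eta2)\frac\theta{1-\theta}$. It follows that
\[
\sum_{k>j_++1}e^{-h_1(k)}=\Pi(j_++1)\frac\theta{1-\theta}\le\frac\eta{2-\eta}\,\pr(Z>k_0).
\]
If $j_-\ge1$, the same argument with $\theta=j_-/\lambda$ bounds the sum over
$k<j_--1$ by $\frac\eta{2-\eta}\pr(Z<k_0)$. Thus $\sum_ke^{-h_1(k)}\le1+\eta$.

For $h\in\{h_0,h_1\}$ and $k\ge1$,
\begin{equation}
\Delta h(k-1)\text{ lies between $0$ and }\log(\bar k/\lambda),\qquad
\Delta^2h(k-1)\le\tfrac1k\,1_{\{k\in J\}}. \label{eq:adm}
\end{equation}
This is immediate for $h_1$. For $h_0$, the first claim follows from the
description of $Q$. If $G(k)\ge\eta$, then $h_0\le-\log\Pi$ with equality at $k$,
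so $\Delta^2h_0(k-1)\le\log(1+1/k)$. Otherwise $h_0(k)\ge h_0(k\pm1)$, so
$\Delta^2h_0(k-1)\le0$.

By \eqref{eq:CS}, it remains to prove that $\osc f_h\le8\log(1+x)$ and
$\lambda|\Delta f_h|\le\gamma$. We use the estimate
\begin{equation}
\E\frac1{Y_{k,s}+1}=\int_0^1\E\,z^{Y_{k,s}}\dd z\le\int_0^1e^{-(1-z)\E Y_{k,s}}\dd z
\le\min\Bigl\{1,\frac1{(k-1)s+\lambda(1-s)}\Bigr\}. \label{eq:inv}
\end{equation}

\emph{Step 3: the oscillation.} By \eqref{eq:semigroup}, \eqref{eq:J} and
\eqref{eq:adm}, $f_h\ge-2\log(1+x)$. Since
$-\Delta h(y)\le\log(1+\frac\lambda{y+1})$, Jensen's inequality and \eqref{eq:inv}
give $f_h\le\int_0^1\log(1+\frac1{1-s})\dd s=2\log2$. This is at most $6\log(1+x)$
if $x\ge0.3$. If $x<0.3$, then \eqref{eq:J} and \eqref{eq:adm} give
$f_h\le-\log(1-2x)\le5x\le6\log(1+x)$.

\emph{Step 4: the bound $-\lambda\Delta f_h\le\gamma$.} If $\lambda\ge8L$, then
$j_-\ge\lambda/2$, so $\Delta^2h\le2/\lambda$ and \eqref{eq:semigroup} gives the
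bound. For every $\lambda$, the inequality $\Delta^2h(y)\le\frac1{y+1}$ gives
\begin{equation}
-\lambda\Delta f_h(k)\le c(k)\triangleq
\lambda\int_0^1s\min\Bigl\{1,\frac1{(k-1)s+\lambda(1-s)}\Bigr\}\dd s\le c(1).
\label{eq:c}
\end{equation}
Here $c(1)=\lambda/2$ if $\lambda\le1$, and $c(1)=\log\lambda+\frac1{2\lambda}$ if
$\lambda\ge1$. In both cases $c(1)\le\frac{\lambda\log\lambda}{\lambda-1}$.

\emph{Step 5: the bound $\lambda\Delta f_h\le\gamma$.} Convexity gives
$\Delta f_{h_1}\le0$. The function $h_0$ does not decrease away from $k_0$, and
$h_0(k)-h_0(k_0)\le\log(\Pi_*/\Pi(k))$. By \eqref{eq:K}, $\lambda\Delta f_{h_0}(k)$
is therefore at most $u_k\log(\Pi_*/\Pi(k))$ for $k>\lambda$, and at most
$v_k\log(\Pi_*/\Pi(k))$ for $k\le\lambda$. For $k>\lambda$,
\[
u_k\le\frac1k\sum_{i\ge1}i\Bigl(\frac\lambda{k+1}\Bigr)^i
\le\frac\lambda{(k-\lambda)(k+1-\lambda)},\qquad
\log\frac{\Pi_*}{\Pi(k)}\le(k+1-\lambda)\log\frac k\lambda .
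\]
The product is at most $\frac{\lambda\log(k/\lambda)}{k-\lambda}$. This expression
is decreasing in the real variable $k>0$, and $k\ge\max\{1,\lambda\}$, so it is at
most $\gamma$. For $1\le k\le\lambda$,
\[
v_k\le\frac1\lambda\sum_{i\ge1}i\Bigl(\frac{k-1}\lambda\Bigr)^{i-1}
=\frac\lambda{(\lambda-k+1)^2},\qquad
\log\frac{\Pi_*}{\Pi(k)}\le\int_k^\lambda\log\frac\lambda t\dd t\le\frac{(\lambda-k)^2}\lambda .
\]
The product is at most $1$, and $\gamma\ge1$ because $\lambda\ge1$.
\end{IEEEproof}

\subsubsection{A common estimate and the proof of Proposition~\ref{prop:small}}
Let $g\triangleq\log^+(P/Q)$ and $\Sigma\triangleq\sum_kP(k)g(k)$. The sequence $g$
has finite support, since $Q\ge\eta\Pi_*$. Gibbs' inequality gives
$H(W)\le\E h_1(W)+\log\sum_ke^{-h_1(k)}$, and $\E h_1(Z)\le H(Z)$. (Bounding the
entropy through a convex cross-entropy is an idea used in \cite{Yu} and
\cite{Daly16}.) In the other direction,
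\[
H(Z)-H(W)=\sum_kP(k)\log\frac{P(k)}{Q(k)}+\bigl(\E h_0(Z)-\E h_0(W)\bigr)
+\sum_k\Pi(k)\log\frac{Q(k)}{\Pi(k)} .
\]
Lemmas~\ref{lem:Q}(a) and~\ref{lem:test} thus imply, for every $\lambda$, that
\begin{equation}
-\Gamma-\eta\le H(Z)-H(W)\le\Gamma+2\eta+\Sigma. \label{eq:common}
\end{equation}
By Theorem~\ref{thm:AGG}, Lemma~\ref{lem:Q}(a) and \eqref{eq:mode},
\begin{equation}
\sum Q\,(e^g-1)=\sum(P-Q)_+\le\eta,\qquad e^g-1\le\eta/Q\le\sqrt{1+12\lambda}.
\label{eq:g}
\end{equation}
The function $(1+1/z)\log(1+z)$ is increasing, and it exceeds $\log z$ by at most
$2\log2$ for $z\ge1$. Hence
\begin{equation}
(1+z)\log(1+z)\le z(\log y+2\log2),\qquad0\le z\le y,\quad y\ge1. \label{eq:elem}
\end{equation}
With $z=e^g-1$, this gives
$\Sigma\le\eta\bigl(\frac12\log(1+12\lambda)+2\log2\bigr)$.
Proposition~\ref{prop:small} follows from \eqref{eq:common}.

\subsubsection{Proof of Theorem~\ref{thm:upper}}
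Now $\lambda\ge8\log15>21$, and a better bound on $\Sigma$ is needed. Let $A$ be an
interval of integers with right endpoint $w$, and let $Q(A)=\sum_{k\in A}Q(k)$. By
Lemma~\ref{lem:Q}(b),
\[
\frac1{Q(k)}\le\min_{i\in A}\frac1{Q(i)}+\frac{|A|}\eta
\le\frac{|A|}{Q(A)}+\frac{|A|}\eta,\qquad k\in A .
\]
Multiplying by $Q(k)g(k)$ and summing gives
$\sum_{k\in A}g(k)\le|A|\bigl(g^*(w)+\frac1\eta\sum Qg\bigr)$. The choice
$A=\{V_\alpha+1,\dots,W\}$ then yields
\[
\sum\nu_1g\le\E[R\,g^*(W)]+\frac{b_1}{\lambda\eta}\sum Qg .
\]
By \eqref{eq:mode}, $b_3/(\lambda\Pi_*)\le3.5\delta$. Lemma~\ref{lem:Q}(c) therefore
gives
\begin{equation}
\Sigma\le a_0\sum Qg+\E[R\,g^*(W)],\qquad
a_0\triangleq1+\frac{\eps+3.5\delta}\eta\ge2. \label{eq:Sigma}
\end{equation}

Write $R=(R-\frac12)_++\min\{R,\frac12\}$. By \eqref{eq:g},
$g^*\le\log(1+\sqrt{1+12\lambda})\le\frac12\log(14\lambda)$, so the first part
contributes at most $\frac\kappa2\log(14\lambda)$. For the second part, let
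\[
z(k)\triangleq\frac{2\,\E[\min\{R,\frac12\}1_{\{W=k\}}]}{Q(k)} .
\]
Then $Qz\le P$, $z\le e^g$ and $\sum Qz\le2\eps$. Young's inequality and
\eqref{eq:elem} give
\[
zg^*\le(1+z)\log(1+z)-z+\bigl(e^{g^*}-1-g^*\bigr)\le z(g+0.39)+\bigl(e^{g^*}-1-g^*\bigr).
\]
Applying \eqref{eq:HL} to each term of the exponential series, we obtain
\[
\E\bigl[\min\{R,\tfrac12\}g^*(W)\bigr]=\tfrac12\sum Qzg^*
\le\tfrac12\Sigma+0.39\eps+2\sum Q\,(e^g-1-g).
\]
Substitute these two bounds in \eqref{eq:Sigma}. Since $a_0\ge2$, the two sums that
are weighted by $Q$ add up to at most $a_0\eta$, by \eqref{eq:g}. Hence
\[
\Sigma\le2\eta+2.78\eps+7\delta+\kappa\log(14\lambda).
\]
Finally, $\eta\le\eps+1.4\delta$, $\Gamma\le\eps+2.83\delta\sqrt L$ and
$\sqrt L\ge1.6$. It follows from \eqref{eq:common} that
\begin{equation}
|H(W)-H(Z)|\le7.78\eps+11\delta\sqrt L+\kappa\log(14\lambda), \label{eq:778}
\end{equation}
which proves \eqref{eq:main}.

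To prove \eqref{eq:KL}, let $\delta=0$. Let $h$ agree with $-\log\Pi$ on
$\{0,\dots,N\}$ and continue linearly with its last slope. Then
$0\le\Delta^2h(y)\le\frac1{y+1}$, so $0\le-\lambda\Delta f_h\le c$, with $c$ as in
\eqref{eq:c}. By \eqref{eq:PT}, $\nu_2-\nu_1=T-P$, and so \eqref{eq:CS} gives
\[
\E h(W)-\E h(Z)\le\sum_{k\ge1}\min\{T(k),\nu_2(k)\}\,c(k).
\]
Let $m=\lfloor\lambda/2\rfloor$. The sequence $c$ is non-increasing, and for
$\lambda>21$,
\[
\sum_{k=1}^mc(k)\le c(1)+\lambda\int_0^{1/2}\!\!\int_0^1\frac{s\dd s\dd t}{ts+1-s}
\le1+\log\lambda+\lambda\log2\le\lambda-2\le2m .
\]
In particular, $c(k)\le2$ for $k\ge m$. Since $T$ is non-decreasing up to $m$,
Chebyshev's sum inequality gives
\[
\sum_{k=1}^mT(k)c(k)\le2\sum_{k=1}^mT(k)\le2\,\pr(W\le m)+2\sum_{k=1}^m\nu_2(k).
\]
By Theorem~\ref{thm:AGG} and Chernoff's bound,
$\pr(W\le m)\le\eta+e^{-\lambda/8}\le\frac{16}{15}\eps$. Thus
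$\E h(W)-\E h(Z)\le4.14\eps$. Letting $N\to\infty$, monotone convergence gives
$D(P\|\Pi)+H(W)-H(Z)\le4.14\eps$. Together with \eqref{eq:778}, this proves
\eqref{eq:KL}.

\subsubsection{Proof of Proposition~\ref{prop:kappa}}
Let $\varphi(t)\triangleq\min\{1,4(t-\E R)_+\}$. Since $\E R\le\frac14$,
\[
\kappa\le\E[(R-\E R)\varphi(R)]
=\frac1\lambda\sum_\alpha r_\alpha\,\E[(X_\alpha-p_\alpha)\varphi(R)].
\]
Let $R_\alpha\triangleq\frac1\lambda\sum_{\beta\notin B_\alpha}r_\beta X_\beta\le R$.
The function $\varphi$ is non-decreasing and $4$-Lipschitz, with values in $[0,1]$.
Hence
\[
\E[(X_\alpha-p_\alpha)\varphi(R)]\le4\,\E[X_\alpha(R-R_\alpha)]+\frac{s_\alpha}2
\le\frac{4r}\lambda\Bigl(p_\alpha+\sum_{\beta\in B_\alpha\setminus\{\alpha\}}
\E[X_\alpha X_\beta]\Bigr)+\frac{s_\alpha}2 .
\]
Summation gives $\kappa\le4(rb_1+r^2b_2)/\lambda^2+rb_3/(2\lambda)$. The claim
follows from \eqref{eq:constraints}, $r\ge1$ and $\kappa\le\eps$.

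\section{Matching Lower Bounds}
\label{sec:lower}

This section shows that each term of the upper bound is attained, up to a constant
factor. The letters $c$ and $C$ now denote positive absolute constants that may
change between occurrences.

\subsection{Review of Known Results for Section~\ref{sec:lower}}

The Poisson entropy satisfies $H(\Po(\mu))=\frac12\log(2\pi e\mu)+O(1/\mu)$ as
$\mu\to\infty$ \cite{ALY}. It is increasing in $\mu$, and it is at least the
entropy of any binomial distribution with mean $\mu$ \cite{Harremoes}. We also use
the standard bound $\Pi_*\le1/\sqrt\lambda$. For an integer-valued $\zeta$ and a
real $t$,
\begin{equation}
H(\zeta)\le\tfrac12\log\bigl(2\pi e(\operatorname{Var}\zeta+\tfrac1{12})\bigr),\qquad
H(\zeta)\le\log\bigl(2e(\E|\zeta-t|+\tfrac12)\bigr). \label{eq:maxent}
\end{equation}
These follow by adding a uniform variable on $[-\frac12,\frac12]$ to $\zeta$ and
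using the maximum entropy properties of the Gaussian and Laplace densities.

\subsection{The Order of the Worst-Case Error}

Let $\mathcal F(\lambda,\eps,\delta,r)$ be the class of finite Bernoulli families,
equipped with neighborhoods of dependence, that have $\E W=\lambda$, satisfy
\eqref{eq:constraints}, and have all loads at most $r$. For $r=\lambda$, the last
condition is void.

\begin{theorem}\label{thm:order}
There are absolute constants $c,C,\lambda_0>0$ with the following property. Let
$\lambda\ge\lambda_0$, $\lambda^{-1/20}\le\eps\le\frac14$, $0\le\delta\le\frac14$
and $r\ge1$, and put
\[
\kappa_*\triangleq\min\Bigl\{\eps,\ \frac{\eps r^2}\lambda+\frac{\delta r}{\sqrt\lambda}\Bigr\},
\qquad
\Phi\triangleq\eps+\delta\sqrt{\log(1/\delta)}+\kappa_*\log\lambda,
\]
where the middle term of $\Phi$ is $0$ for $\delta=0$. Then
\[
c\,\Phi\le\sup_{\mathcal F(\lambda,\eps,\delta,r)}|H(W)-H(Z)|\le C\,\Phi .
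\]
If $\delta=0$, the same two bounds hold for the supremum of $D(P\|\Pi)$.
\end{theorem}

\begin{remark}
For locally dependent families in this range,
$\Phi=\eps\bigl(1+\min\{1,r^2/\lambda\}\log\lambda\bigr)$. Thus the worst-case
entropy error and relative entropy have the order of the Chen-Stein bound $\eta$ if
and only if $r=O(\sqrt{\lambda/\log\lambda})$. For $r\ge\sqrt\lambda$, their order
is $\eta\log\lambda$.
\end{remark}

\begin{remark}
The constants $c$ and $\lambda_0$ given by the proof are far from practical, and
the exponent $1/20$ is not optimized. No matching lower bound is claimed for
$\eps<\lambda^{-1/20}$.
\end{remark}

The logarithmic term comes from the following construction.

\begin{proposition}\label{prop:hub}
There is an absolute constant $C_0\ge1$ such that the following holds for all
$\lambda$ above an absolute constant. Let $1\le\sigma\le\log^2\lambda$ and
$\lambda^{-1/18}\le a\le\frac12$. Then there is a finite Bernoulli family with
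$\E W=\lambda$ and
\[
\min\bigl\{H(Z)-H(W),\ D(P\|\Pi)\bigr\}\ge\frac a{40}\log\lambda .
\]
It can be equipped with neighborhoods in the following two ways, in each of which
all loads are at most $C_0\sqrt\lambda/\sigma$:
\begin{enumerate}
\item[(i)] provided that $a\sigma^2\le1$, with $b_1+b_2\le C_0a\sigma^2\lambda$ and $b_3=0$;
\item[(ii)] with $b_1+b_2\le C_0a\lambda$ and $b_3\le C_0a\sigma\sqrt\lambda$.
\end{enumerate}
\end{proposition}

The choice $\sigma=1$ and $a=1/\sqrt{\log\lambda}$ in (i) gives the following
consequence.

\begin{corollary}\label{cor:diverge}
There is a sequence of finite Bernoulli families with $b_3=0$, $\lambda\to\infty$
and $(b_1+b_2)/\lambda\to0$, for which $H(Z)-H(W)\to\infty$ and
$D(P\|\Pi)\to\infty$.
\end{corollary}

\subsection{Proofs of the New Results in Section~\ref{sec:lower}}

Throughout, $\lambda$ exceeds a sufficiently large absolute constant. In the
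construction, a binomial sum $S$ is joined, on an event of probability $a$, by about
$\sigma\sqrt\lambda$ further nonzero summands. These bring the total close to a
multiple of a large integer $M$, which lowers the entropy. The difficulty is to keep
each summand of $S$ exactly independent of the variables outside its neighborhood.
Lemma~\ref{lem:U} serves this purpose. In that lemma and in the proof of
Proposition~\ref{prop:hub},
\[
n\triangleq\lceil\lambda^2\rceil,\qquad M\triangleq\lceil\lambda^{1/3}\rceil,\qquad
\ell\triangleq\lambda^{1/24},\qquad m\triangleq\sigma\sqrt\lambda .
\]

\subsubsection{A random rounding of $j/M$}

\begin{lemma}\label{lem:U}
There are independent integer-valued random variables $\xi_0,\xi_1,U_0,\dots,U_n$
such that $0\le\xi_x\le99$ and $\E\xi_x\le C/M$ for $x\in\{0,1\}$, and
\begin{align}
&U_j-\xi_0\ \text{ and }\ U_{j+1}-\xi_1\ \text{ have the same distribution},&&0\le j<n,
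\label{eq:balance}\\
&\pr(U_j=i)\le\frac2\ell\,e^{-|i-j/M|/\ell},&&0\le j\le n,\ i\in\mathbb Z. \label{eq:tail}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\mathcal L_0,\dots,\mathcal L_{99}$ be the Lagrange basis polynomials for the
nodes $0,\dots,99$, and let $C'$ bound all $|\mathcal L_l'|$ on $[0,100]$. Let
$\xi_0$ take each of the values $1,\dots,99$ with probability $C'/M$, and be $0$
otherwise. Set $\pr(\xi_1=l)\triangleq\E\,\mathcal L_l(\xi_0+1/M)$. These numbers add
up to $1$, and they differ from $\pr(\xi_0=l)=\E\,\mathcal L_l(\xi_0)$ by at most
$C'/M$. Hence they are non-negative, and $\E\xi_1\le C/M$.

By Lagrange interpolation, $\xi_0+1/M$ and $\xi_1$ have the same moments up to
order $99$. Let
\[
\chi(\omega)\triangleq
\frac{\E\,e^{\mathrm i\omega(\xi_0+1/M)}}{\E\,e^{\mathrm i\omega\xi_1}} .
\]
In the strip $|\operatorname{Im}\omega|\le1$, the denominator is within $C/M$ of
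$1$. Thus $\chi$ is analytic there, and Taylor's theorem gives
$|\chi(\omega)-1|\le C|\omega|^{100}$ in the whole strip. For $0\le j\le n$, define
\[
\phi_j(t)\triangleq\frac1{2\pi}\int_{\mathbb R}e^{\mathrm i\omega t}\,
e^{-(\sqrt\ell\,\omega)^{102}}\chi(\omega)^j\dd\omega .
\]
These functions are real, because $\chi(-\omega)=\overline{\chi(\omega)}$ for real
$\omega$. By the definition of $\chi$,
\begin{equation}
\E\,\phi_j(t+\xi_0+1/M)=\E\,\phi_{j+1}(t+\xi_1),\qquad t\in\mathbb R. \label{eq:rec}
\end{equation}
Put $z=\sqrt\ell\,\omega$. Since $\ell^{50}=\lambda^{25/12}\ge Cn$, for
$|\operatorname{Im}z|\le1$ we have
\[
\bigl|e^{-z^{102}}\chi(\omega)^j\bigr|
\le\exp\bigl(-\operatorname{Re}(z^{102})+|z|^{100}\bigr)\le Ce^{-|z|}.
\]
Moving the line of integration to $\operatorname{Im}z=\pm1$ gives
$|\phi_j(t)|\le C\ell^{-1/2}e^{-|t|/\sqrt\ell}$. Fourier inversion gives
$\int\phi_j=1$.

To obtain positive functions, let $\psi(t)\triangleq e^{-|t|/\ell}/(2\ell)$ and
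$\psi_j\triangleq\psi*\phi_j$. For all $t$,
\[
\Bigl|\frac{\psi_j(t)}{\psi(t)}-1\Bigr|
\le\int|\phi_j(u)|\bigl(e^{|u|/\ell}-1\bigr)\dd u\le\frac C{\sqrt\ell}\le\frac12 .
\]
The functions $\psi_j$ also satisfy \eqref{eq:rec}. Let
$w_j(i)\triangleq\psi_j(i-j/M)>0$. The choice $t=i-(j+1)/M$ gives
\[
\E\,w_j(i+\xi_0)=\E\,w_{j+1}(i+\xi_1),\qquad i\in\mathbb Z .
\]
Summing over $i$ shows that $\sum_iw_j(i)$ does not depend on $j$, and this sum is
at least $\frac12\sum_i\psi(i)\ge\frac12$. Take $\pr(U_j=i)$ proportional to
$w_j(i)$. Then \eqref{eq:balance} and \eqref{eq:tail} hold.
\end{IEEEproof}

\subsubsection{Proof of Proposition~\ref{prop:hub}}
\emph{Step 1: the family.} Let $0<p\le\lambda/n$, and let $(X_i,\tau_i)$,
$1\le i\le n$, be i.i.d.\ pairs with $X_i\sim\mathrm{Bern}(p)$. Given $X_i=0$, let
$\tau_i$ be distributed as $(1+M\xi_0)/m$. Given $X_i=1$, let it be distributed as
$M\xi_1/m$. Thus $\E[\tau_i\mid X_i]\le C_1/m$ for an absolute constant $C_1$.

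Put $X=(X_1,\dots,X_n)$ and $S=\sum_iX_i$. Given all the pairs, let $U$ have the
distribution of $U_j$ with $j=S$. Let $\Theta\sim\mathrm{Bern}(a)$ be independent of
all these variables. Define
\[
\Lambda\triangleq m\exp\Bigl(\frac{MU-S}m\Bigr),\qquad
\pi_A\triangleq\prod_{i\in A}(1-e^{-\tau_i})\prod_{i\notin A}e^{-\tau_i},
\quad A\subseteq\{1,\dots,n\}.
\]
Given everything so far, let the variables $N_A\sim\Po(\Theta\Lambda\pi_A)$ be
independent. Their sum $N$ is conditionally $\Po(\Theta\Lambda)$.

Since $M\ell/m\le2\lambda^{-1/8}$, it follows from \eqref{eq:tail} that
\begin{equation}
\E[\Lambda^2\mid X]\le2m^2,\qquad
\E\bigl|\Lambda-m-(MU-S)\bigr|\le\frac{C(M\ell)^2}m\le C\sqrt m . \label{eq:Lambda}
\end{equation}
The variables $\Lambda$ and $\tau_i$ are independent given $X$. Hence, with
$N^{(i)}\triangleq\sum_{A\ni i}N_A$,
\begin{equation}
\E N\le2am,\qquad\E N^2\le4am^2,\qquad\E[N^{(i)}\mid X]\le Ca. \label{eq:N}
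\end{equation}

The family consists of $X_1,\dots,X_n$ and the indicators
\[
X_{A,l}\triangleq1_{\{N_A\ge l\}},\qquad|A|\le2C_1n/m,\quad1\le l\le n .
\]
Its sum is $W=S+N-N'$, where $0\le N'\le N$ accounts for the omitted pairs $(A,l)$.
Under the distribution $(\E\pi_A)_A$, the size $|A|$ is binomial with mean at most
$C_1n/m$. Chernoff's bound and the Cauchy-Schwarz inequality therefore give
\begin{equation}
\E[N'\mid\Theta=1]\le\frac{\E[N^2\mid\Theta=1]}n+\sqrt{\E\Lambda^2}\;e^{-C_1n/(6m)}\le1.
\label{eq:omit}
\end{equation}
The mean $\E W$ is continuous in $p$. Its limit as $p\to0$ is at most $2m<\lambda$,
and its value at $p=\lambda/n$ is at least $\lambda$. Fix $p$ so that
$\E W=\lambda$.

\emph{Step 2: independence.} Fix $i$, and condition on $\Theta$ and on all pairs
$(X_{i'},\tau_{i'})$ with $i'\ne i$. These are independent of $X_i$. Let
$j=\sum_{i'\ne i}X_{i'}$. The conditional distribution of $(N_A)_{A\not\ni i}$ is
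determined by that of $\Lambda e^{-\tau_i}$. Given $X_i=0$ or $X_i=1$, this variable
is distributed, respectively, as
\[
m\exp\Bigl(\frac{M(U_j-\xi_0)-j-1}m\Bigr)\quad\text{or}\quad
m\exp\Bigl(\frac{M(U_{j+1}-\xi_1)-j-1}m\Bigr).
\]
By \eqref{eq:balance}, these distributions coincide. Thus $X_i$ is independent of
the collection $\bigl((X_{i'})_{i'\ne i},(N_A)_{A\not\ni i}\bigr)$. It also follows
that the distribution of $N_A$ given $X$ depends only on $(X_i)_{i\in A}$. Hence
$N_A$ is independent of $(X_i)_{i\notin A}$.

\emph{Step 3: the coefficients.} In both cases, let $B_i$ consist of $i$ and all
indices $(A,l)$ with $i\in A$. Then $s_i=0$ by Step~2.

For (i), let $B_{A,l}$ consist of the elements of $A$ and all indices $(A',l')$.
Step~2 gives $b_3=0$. By \eqref{eq:N} and $a\sigma^2\le1$,
\[
r_i\le\frac1\lambda+Ca,\qquad r_{A,l}\le p|A|+\E N\le\frac{C\sqrt\lambda}\sigma .
\]
Since $a\lambda\ge1$, it follows that $b_1=\sum_\beta p_\beta r_\beta\le Ca\lambda$.
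Also, $b_2\le2\sum_i\E[X_iN^{(i)}]+\E N^2\le Ca\sigma^2\lambda$.

For (ii), let $B_{A,l}=\{(A,l)\}$. Then $r_i\le1/\lambda$ and
$r_{A,l}\le p|A|+1\le C\sqrt\lambda/\sigma$, so $b_1\le Ca\lambda$. Furthermore,
$b_2\le\sum_i\E[X_iN^{(i)}]\le Ca\lambda$. Since $s_\alpha\le2p_\alpha$ always,
$b_3\le2\,\E N\le4a\sigma\sqrt\lambda$.

\emph{Step 4: the entropy.} We have
\[
W-MU-m=(N-\Lambda)+\bigl(\Lambda-m-(MU-S)\bigr)-N' .
\]
By \eqref{eq:Lambda} and \eqref{eq:omit}, $\E[\,|W-MU-m|\mid\Theta=1]\le C\sqrt m$.
By \eqref{eq:tail}, $\E|U-np/M|\le\sqrt\lambda/M+C\ell\le C\lambda^{1/6}$. The second
bound in \eqref{eq:maxent} now gives
\[
H_1\triangleq H(W\mid\Theta=1)\le H(U)+H(W-MU\mid\Theta=1)
\le\tfrac5{12}\log\lambda+\log\log\lambda+C .
\]
Given $\Theta=0$, $W=S$ is binomial with mean at most $\lambda$. Therefore
\[
H(W)\le\hb(a)+(1-a)H(Z)+aH_1 .
\]
The average of $D(P_{W|\Theta}\|\Pi)$ over $\Theta$ exceeds $D(P\|\Pi)$ by the
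mutual information of $W$ and $\Theta$, which is at most $\hb(a)$. Hence
\[
D(P\|\Pi)\ge a\,D(P_{W|\Theta=1}\|\Pi)-\hb(a)\ge a\bigl(\log(1/\Pi_*)-H_1\bigr)-\hb(a).
\]
Finally, $H(Z)\ge\log(1/\Pi_*)\ge\frac12\log\lambda$ and
$\hb(a)\le a(1+\frac1{18}\log\lambda)$. Both $H(Z)-H(W)$ and $D(P\|\Pi)$ are thus
at least
$a\bigl(\frac1{36}\log\lambda-\log\log\lambda-C\bigr)\ge\frac a{40}\log\lambda$.
This proves the proposition.

\subsubsection{Proof of Theorem~\ref{thm:order}}
In the stated range, $\frac12\lambda^{-1/20}\le\eta\le1$, so $\lambda\ge8L$. Also,
$\eta\ge\delta$ gives $\delta\sqrt L\le C\delta\sqrt{\log(1/\delta)}$. The upper
bounds follow from Theorem~\ref{thm:upper} and Proposition~\ref{prop:kappa}. For
the lower bounds, it suffices to treat each term of $\Phi$ separately.

\emph{The term $\eps$, for the entropy.} Take $n=\lceil\lambda/\eps\rceil$
independent summands with mean $p=\lambda/n\in[\eps/2,\eps]$, and $B_i=\{i\}$. This
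family belongs to the class. The first bound in \eqref{eq:maxent} gives
$H(Z)-H(W)\ge p/2-C/\lambda\ge c\eps$.

\emph{The term $\eps$, for the relative entropy.} Take $n$ blocks of
$d=\lceil\lambda\rceil$ summands, each summand having mean $p=\lambda/(nd)$. With
probability $a=\eps/(2d)$, let the summands within each block coincide, and let the
blocks be independent. Otherwise, let all summands be independent. With the blocks
as neighborhoods, $b_3=0$, $b_1+b_2\le\eps\lambda/2+2\lambda^2/n$, and every load is
$\lambda/n$. For large $n$ the family belongs to the class, and
$P(0)\ge a(1-1/n)^n\ge a/4$. All terms of
$D(P\|\Pi)=\sum\bigl(P\log(P/\Pi)-P+\Pi\bigr)$ are non-negative, so
\[
D(P\|\Pi)\ge P(0)\log\frac{P(0)}{e\,\Pi(0)}
\ge\frac a4\Bigl(\lambda-\log\frac{4e}a\Bigr)\ge c\eps .
\]

\emph{The term $\delta\sqrt{\log(1/\delta)}$.} The class grows with $\delta$, so we
may assume that $\delta$ is below a small absolute constant. We may also assume that
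$\delta\ge\eps^2\ge\lambda^{-1/10}$, since otherwise the term is at most $\eps$. Put
$t=\sqrt{\log(1/\delta)}$. Let $\Theta$ take each of the values $\pm1$ with
probability $\delta/(2t)$, and be $0$ otherwise. Given $\Theta$, take $n$
independent summands with mean $(\lambda+\Theta t\sqrt\lambda)/n$, and let
$B_i=\{i\}$. Then $b_1=\lambda^2/n$, $b_2=0$, $b_3\le\delta\sqrt\lambda$, and every
load is $\lambda/n$. The family belongs to the class for large $n$.

As $n\to\infty$, Fatou's lemma gives $\liminf H(W)\ge H(W')$, where
$W'\sim\Po(\lambda+\Theta t\sqrt\lambda)$ given $\Theta$. The expansion of the
Poisson entropy gives $H(W'\mid\Theta)\ge H(Z)-Ct^2/\lambda$. Let
$E=\{|W'-\lambda|\ge t\sqrt\lambda/2\}$. By Chebyshev's inequality,
$\pr(E\mid\Theta=\pm1)\ge\frac12$. By Chernoff's bound,
$\pr(E)\le\delta+2e^{-t^2/12}\le3e^{-t^2/12}$. The data processing inequality then
yields
\[
H(W')-H(W'\mid\Theta)\ge\frac\delta{2t}\sum_{\vartheta=\pm1}
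D\bigl(P_{W'|\Theta=\vartheta}\,\|\,P_{W'}\bigr)
\ge\frac\delta t\Bigl(\frac12\log\frac1{\pr(E)}-\log2\Bigr)\ge c\,\delta t .
\]
Since $\delta\ge\lambda^{-1/10}$, it follows that $H(W')-H(Z)\ge c\,\delta t$.

\emph{The term $\kappa_*\log\lambda$.} If $r<\sqrt\lambda/\log\lambda$, this term is
at most $\eps+\delta$, which is covered above. Otherwise, let
\[
\sigma=\max\Bigl\{1,\frac{C_0\sqrt\lambda}r\Bigr\},\qquad
a=\frac1{C_0}\max\Bigl\{\frac\eps{\sigma^2},\ \min\Bigl\{\eps,\frac\delta\sigma\Bigr\}\Bigr\}.
\]
Then $\sigma\le\log^2\lambda$, $\lambda^{-1/18}\le a\le\frac14$ and
$a\ge\kappa_*/(2C_0^3)$. Apply Proposition~\ref{prop:hub}, with the neighborhoods
(i) if $a=\eps/(C_0\sigma^2)$, and (ii) otherwise. The resulting family belongs to
$\mathcal F(\lambda,\eps,\delta,r)$. Its entropy error and its relative entropy are
both at least $c\,\kappa_*\log\lambda$. This proves the theorem.

\end{document}
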